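# Rare exceedances and predictable shifts: sharp limits for models that verify like the Gaussian location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agreement between observed skill curves and those of a Gaussian location model has been read as a sign that extreme weather is forecastable through shifts of the conditional distribution. We determine how far this inference can go under perfect agreement. We study *twins* of the Gaussian model, in which the ideal forecast probability and the outcome have the same joint law as in that model at every threshold. Let $p$ be the event probability and $\eta^2$ the noise-to-signal ratio. Three sharp population-level results are proved. First, we find the exact Peirce skill that the conditional median is guaranteed to have. It is $p^{\eta^2+o(1)}$, although the skill of the full forecast tends to one. Second, suppose that conditional interquantile ranges are at most $\Lambda$ times their Gaussian values. Warnings issued when the conditional mean exceeds a suitable level then have Peirce skill tending to one if $\Lambda<1+\eta^{-2}$, and we find the worst-case Peirce and Brier exponents. If $\Lambda>1+\eta^{-2}$, the skill of all such warnings can tend to zero, even under arbitrarily small Kullback–Leibler misspecification. Third, the smallest fraction of variance explained by the conditional mean is positive, but equals $\exp\{-(c_*+o(1))\eta^2\}$ as $\eta\to\infty$, for an explicit constant $c_*\approx1.24$.

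## 1 Introduction

Warnings of strong wind or heavy rain concern the exceedance of fixed thresholds, and they are usually verified one threshold at a time. To improve a warning system, however, one needs to know where its skill comes from. If extremes are announced by a displacement of the whole conditional distribution, a good forecast of the mean is nearly sufficient. If the signal is confined to the upper tail, such a forecast may be useless.

Baggio and Muzy (2026) studied the first situation in a Gaussian location model related to that of Lerch et al. (2017). Under simplifying approximations, they derived rare-event laws for the Brier and Peirce skill scores, and found that distributional regression gains on binary classification as events become rarer. Their wind and rainfall forecasts show qualitatively similar behavior. They take this agreement to suggest that much of the signal for extremes comes from predictable shifts, and they leave the analysis of misspecification to future work.

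Other limitations of verification are well understood. Binary scores depend only on the joint law of forecast and outcome (Murphy and Winkler, 1987; Ehm et al., 2016). Calibration at every threshold does not imply calibration of the whole predictive distribution (Gneiting and Resin, 2023; see also Resin et al., 2026). Proper scores cannot separate tail indices (Brehmer and Strokorb, 2019). The last two results concern incorrect forecasts that escape detection. In our question the full forecast is ideal, the climatology is fixed, and only the origin of the skill is unknown.

The closest mathematical work concerns couplings. The models below correspond to monotone multishift couplers, which Wilson (2000) constructed for perfect simulation. Sharp dependence bounds for two ordered variables are due to Arnold et al. (2020) and Nutz and Wang (2022). Constant sums with given marginals and no order constraint are the subject of joint mixability (Wang and Wang, 2016). The possible laws of a single conditional quantile were characterized by Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024). Here the laws of all conditional quantiles are prescribed at once, and the quantiles must remain ordered.

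We assume exact agreement with the Gaussian location model at every threshold, and compute what this guarantees about the conditional median and mean. Each guarantee is matched by a construction. In particular, the two skill exponents that Baggio and Muzy obtain for the ideal forecast are the endpoints of sharp one-parameter families, which terminate at an explicit degree of misspecification. To our knowledge, these extremal problems have not been solved before.

Section 2 formulates the problem, Section 3 presents and interprets the results, and Section 4 concludes. The three theorems are proved in the appendices.

## 2 Statement of the problem

### 2.1 The Gaussian location model and its twins

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_s$ be the density of $\mathcal N(0,s^2)$. In the *reference model*, the response is $\mu+\nu$. The signal $\mu\sim\mathcal N(0,s^2)$ is a function of the covariates, and the noise $\nu\sim\mathcal N(0,\sigma^2)$ is independent of them. We normalize $s^2+\sigma^2=1$ and put $\eta^2=\sigma^2/s^2\in(0,\infty)$.

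**Definition.** A pair $(X,Y)$ of covariates and response is a *twin* if, for every $y\in\mathbb R$,
$$
\Pr(Y>y\mid X)\ \text{ has the same law as }\ \Phi\big((\mu-y)/\sigma\big).
$$

In every twin, $Y\sim\mathcal N(0,1)$. For $p\le1/2$ we write
$$
Q=-\Phi^{-1}(p),\qquad I=\mathbf 1\{Y>Q\},\qquad p_X=\Pr(I=1\mid X).
$$
The joint law of $(p_X,I)$ is common to all twins. So are the ROC curve, the reliability diagram and every binary score of the ideal forecast $p_X$. The same holds for the mean continuous ranked probability score, which is an integral of Brier scores.

### 2.2 Quantile representation

Let $T(v)$ be the lower conditional quantile of $Y$ given $X$ at level $\Phi(v/\sigma)$. Since $T(v)\le y$ exactly when $\Pr(Y\le y\mid X)\ge\Phi(v/\sigma)$, the pair is a twin if and only if
$$
W(v):=T(v)-v\sim\mathcal N(0,s^2)\qquad\text{for every }v. \tag{1}
$$
We may write $Y=T(\nu)$ with $\nu$ independent of $X$. Conversely, any random nondecreasing function $T$ satisfying (1) defines a twin, with $X=T$. The reference model is the case $W\equiv\mu$. By (1), the joint law of $(\nu,Y)$ is the same in all twins.

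The conditional median is $W(0)$. The conditional mean is
$$
m=\mathbb E[Y\mid X]=\int W(v)\phi_\sigma(v)\,dv .
$$
Jensen's inequality gives $\mathbb Ee^{\lambda m}\le e^{\lambda^2s^2/2}$, and hence
$$
\Pr(m>x)\le e^{-x^2/2s^2}\qquad(x\ge0). \tag{2}
$$
If $\nu'$ is an independent copy of $\nu$, then
$$
s^2-\operatorname{Var}(m)=\tfrac12\,\mathbb E\big[(W(\nu)-W(\nu'))^2\big]. \tag{3}
$$
Thus the reference model has the largest explained variance $R^2=\operatorname{Var}(m)/\operatorname{Var}(Y)$ among all twins.

We say that a twin has *stretch at most $\Lambda$* if $T$ is almost surely $\Lambda$-Lipschitz. This means that no conditional interquantile range exceeds $\Lambda$ times the corresponding range of $\mathcal N(0,\sigma^2)$.

### 2.3 Verification of location-based forecasts

The Peirce skill score of a warning event $B$ and the Brier skill score of a probability forecast $\widehat p$ are
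$$
\mathrm{PSS}=\Pr(B\mid I=1)-\Pr(B\mid I=0)=\frac{\mathbb E[(I-p)\mathbf 1_B]}{p(1-p)},
\qquad
\mathrm{BSS}=1-\frac{\mathbb E(\widehat p-I)^2}{p(1-p)}. \tag{4}
$$
For the ideal forecast, the laws of Baggio and Muzy (2026) give, as $p\to0$,
$$
1-\mathrm{PSS}=p^{(\sqrt{1+\eta^2}-\eta)^2+o(1)},\qquad
\mathrm{BSS}=p^{\eta^2/(2+\eta^2)+o(1)}. \tag{5}
$$
These hold in every twin. We compare them with two restricted forms of skill.

- $\mathrm{PSS}^{\rm low}$ and $\mathrm{BSS}^{\rm low}$ are the best scores obtainable from $(T(v))_{v\le0}$, that is, from the median and all lower quantiles.
- $\mathrm{PSS}^{\rm mean}$ is the supremum of the PSS over warnings $\{m>x\}$. Likewise, $\mathrm{BSS}^{\rm mean}$ is the supremum of the BSS over forecasts $g(m)$, with $g:\mathbb R\to[0,1]$ nondecreasing.

The second pair bounds the skill of any location model that has learned the conditional mean exactly, whatever its noise family and monotone recalibration.

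## 3 Theoretical analysis of the twins

### 3.1 Skill carried by the median

The median exceeds $Q$ exactly when $p_X>1/2$, so it always has some skill. The first result says that nothing more is guaranteed. Define, in the reference model,
$$
\pi_0=\Pr(\mu>Q)=\Phi(-Q/s),\qquad \pi_1=\Pr(\mu>Q,\ \mu+\nu>Q).
$$

**Theorem 1.** *Every twin satisfies*
$$
\mathrm{PSS}^{\rm low}\ge\frac{\pi_1-p\pi_0}{p(1-p)}\quad(p\le\tfrac12),
\qquad
\mathrm{BSS}^{\rm low}\ge(1+o(1))\frac{\pi_0}{4p}\quad(p\to0),
$$
*and the median alone achieves these values. A single twin, not depending on $p$, gives equality in both bounds. Both bounds equal $p^{\eta^2+o(1)}$ as $p\to0$.*

The effect is already large at operational thresholds. For $\eta^2=1$ and $p=0.005$, the guaranteed PSS is at most $\pi_0/p<0.03$. The extremal twin is built in Appendix A from the running maximum of a Poisson process.

### 3.2 Skill carried by the mean under bounded stretch

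The predictive distributions of that twin are discrete. Bounding the stretch excludes it and restores some of the skill, up to a critical value
$$
\Lambda_c=1/\sigma^2=1+\eta^{-2}.
$$
For $1\le\Lambda<\Lambda_c$, define
$$
\kappa_\Lambda=\frac{1-\Lambda\sigma^2}{s(1+\Lambda\sigma)},\qquad
\beta_\Lambda=
\begin{cases}
\eta^2\Big(1-\dfrac{(2-\Lambda)^2}{2-\Lambda^2\sigma^2}\Big),&\Lambda<2,\\[2mm]
\eta^2,&\Lambda\ge2.
\end{cases}
$$

**Theorem 2.** *Fix $\eta$ and $\Lambda$, and let $p\to0$.*

*(i) If $1\le\Lambda<\Lambda_c$, every twin with stretch at most $\Lambda$ satisfies*
$$
1-\mathrm{PSS}^{\rm mean}\le p^{\kappa_\Lambda^2+o(1)},\qquad
\mathrm{BSS}^{\rm mean}\ge p^{\beta_\Lambda+o(1)}.
$$

*(ii) If $1<\Lambda<\Lambda_c$, one such twin attains both exponents.*

*(iii) If $\Lambda>\Lambda_c$, then for every $\varepsilon>0$ there is a twin with stretch at most $\Lambda$ and positive predictive densities such that*
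$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(Y\mid X)\,\big\|\,\mathcal N(m,\sigma^2)\big)\le\varepsilon
\qquad\text{and}\qquad \mathrm{PSS}^{\rm mean}\to0 .
$$

*The twins in (ii) and (iii) do not depend on $p$.*

At $\Lambda=1$ the exponents are those of (5). For $1<\Lambda<\Lambda_c$ one has $\beta_\Lambda>\beta_1$. Any extra stretch therefore allows the mean's share of the ideal Brier skill to vanish as a power of $p$.

Discrimination is more robust and survives for all $\Lambda<\Lambda_c$. In the two simulation settings of Baggio and Muzy, $\eta^2=1$ and $\eta^2=10$, the critical stretch is $2$ and $1.1$ respectively. The proof is in Appendix B.

### 3.3 The smallest predictable shift

We next ask how much the conditional mean must vary at all. Put
$$
\Gamma(b)=\max_{z\in\mathbb R}\int_0^{2b}(2b-x)\,\phi(z+x)\,dx .
$$
The ratio $\Gamma(b)/b=\max_z\int_0^\infty(2-x/b)_+\phi(z+x)\,dx$ increases continuously and strictly from $0$ to $2$. Let $b_*$ be the positive solution of $\Gamma(b_*)=b_*$. Since $\Gamma(1)\le2\phi(0)<1$, we have $b_*>1$. Numerically, $b_*\approx1.576$.

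**Theorem 3.** *Let $R^2_{\min}(\eta)$ be the infimum of $R^2$ over all twins, with no bound on the stretch. Then $R^2_{\min}(\eta)>0$ for every $\eta$, and*
$$
R^2_{\min}(\eta)=\exp\Big\{-\Big(\frac{b_*^2}{2}+o(1)\Big)\eta^2\Big\}\qquad(\eta\to\infty).
$$

The reference model has $R^2=1/(1+\eta^2)$, so the guaranteed shift is exponentially smaller than the apparent one. Appendix C proves the upper bound by constructing twins whose conditional mean is *exactly zero* outside an event of exponentially small probability.

For moderate $\eta$, the layered coupler of Wilson (2000) is an explicit twin. Appendix C5 shows that it has
$$
\frac{R^2}{s^2}=\frac{2}{\pi^2}\sum_{k\ge1}\frac{a_k^2+3a_k+3}{k^2}\,e^{-a_k},\qquad a_k=\sqrt2\,\pi k\eta. \tag{6}
$$
This ratio is about $0.087$ at $\eta^2=1$ and $4\times10^{-5}$ at $\eta^2=10$. It decays exponentially in $\eta$, whereas the optimum decays exponentially in $\eta^2$.

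### 3.4 Summary and interpretation

In the twin of Theorem 2(iii), an ideal classifier has PSS tending to one. A Gaussian location forecast using the exact conditional mean has PSS tending to zero. An arbitrarily small misspecification, as measured by the continuous likelihood, can thus reverse the ranking of the two approaches completely in the rare-event limit.

One might hope to recognize the location mechanism from learning curves instead. These can also coincide when the fitted family is correctly specified. Take the twin of Theorem 2(iii), whose $T$ is an increasing bijection, together with independent additional covariates $X'$. Compare the families
$$
Y=T\big(g_\theta(X')+\nu\big)\qquad\text{and}\qquad Y^0=\mu+g_\theta(X')+\nu,
$$
where $T$ and $\mu$ are observed and $g_\theta=0$ at the true parameter.

For a given $Q$, set $\widetilde\mu=Q-T^{-1}(Q)$ and $\widetilde Y=\widetilde\mu+T^{-1}(Y)$. By (1), $(X',\widetilde\mu,\widetilde Y)$ has the law of $(X',\mu,Y^0)$ for every $\theta$, and $\{Y>Q\}=\{\widetilde Y>Q\}$. The conditional exceedance probabilities agree, and the law of $T$ given this triple is free of $\theta$. Maximum likelihood therefore has the same probability-estimation error in the two families, at every sample size and threshold. This holds both for continuous responses and for binary labels.

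## 4 Conclusions

Exact agreement with the Gaussian location model at every threshold guarantees vanishing rare-event skill for the median. For weak signals, it guarantees only an exponentially small explained variance. A bound on the stretch below $1+\eta^{-2}$ does ensure that the mean discriminates rare events, with the sharp exponents of Theorem 2. No bound above that value does.

These are worst-case statements about ideal forecasts. They do not show that wind or rainfall resembles an extremal twin. Nor do they address the separate observation of Baggio and Muzy that several parametric families perform similarly. They show that attributing skill to shifts requires evidence linking different thresholds, for example the score of a mean-only forecast at the rare threshold itself. We have not treated the boundary case $\Lambda=\Lambda_c$ or found the exact value of $R^2_{\min}$ at finite $\eta$.

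## Appendix A: Proof of Theorem 1

Let $E=\{T(0)>Q\}=\{p_X>1/2\}$. In every twin, $\Pr(E)=\pi_0$ and $\Pr(E,I=1)=\pi_1$. Warning on $E$ gives the PSS bound, by (4). The forecast $\mathbb E[I\mid\mathbf 1_E]$ has
$$
\mathrm{BSS}=\frac{\operatorname{Var}\mathbb E[I\mid\mathbf 1_E]}{p(1-p)}
=\frac{(\pi_1-p\pi_0)^2}{\pi_0(1-\pi_0)\,p(1-p)}. \tag{A1}
$$
Given $\mu>Q$, the overshoot $\mu-Q$ tends to zero in probability. Hence $p_X\to1/2$ in probability given $E$, and $\pi_1/\pi_0\to1/2$. This gives the BSS bound. The stated orders follow from $\pi_0=p^{1/s^2+o(1)}$ and $1/s^2=1+\eta^2$.

For equality we use an extremal process, in the classical Poisson representation (Resnick, 1987). Let $\{(v_i,y_i)\}$ be a Poisson process on $\mathbb R^2$ with intensity
$$
-s^{-2}(\ln\Phi)''\big((y-v)/s\big),
$$
which is positive because $\Phi$ is strictly log-concave. The quadrant $(-\infty,v]\times(y,\infty)$ has mass $-\ln\Phi((y-v)/s)$. Hence the nondecreasing function
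$$
T(v)=\sup\{y_i:v_i\le v\}
$$
satisfies (1).

Fix $Q$ and let $\mathcal G$ be generated by $(T(v))_{v\le0}$. Both $E$ and $I$ are determined by $\nu$ and the points above height $Q$. On $E^c$, the path $(T(v))_{v\le0}$ is a function of the remaining points, which are independent of these. Therefore
$$
\mathbb E[I\mid\mathcal G]=\Pr(I=1\mid E^c)<p\quad\text{on }E^c .
$$
On $E$ we have $\mathbb E[I\mid\mathcal G]>1/2\ge p$. By (4), $E$ is the best $\mathcal G$-measurable warning. Finally,
$$
\operatorname{Var}\mathbb E[I\mid\mathcal G]\le\operatorname{Var}\mathbb E[I\mid\mathbf 1_E]+\pi_0\operatorname{Var}(p_X\mid E)=\frac{\pi_0}{4}+o(\pi_0).\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 2

We write $\kappa=\kappa_\Lambda$ and use $e^{-Q^2/2}=p^{1+o(1)}$. Constants do not depend on $p$. In every twin,
$$
\nu=\sigma^2Y+s\sigma Z,\qquad Y-\Lambda\nu=(1-\Lambda\sigma^2)Y-\Lambda s\sigma Z, \tag{B1}
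$$
where $Z$ is standard normal and independent of $Y$. For $1\le\Lambda<\Lambda_c$ we have $0<\kappa<1$ and
$$
(1-\Lambda\sigma^2)-\Lambda s\sigma\kappa=s\kappa. \tag{B2}
$$

### B1 Bounds valid for every twin

Monotonicity and the Lipschitz bound give $T(v)\ge Y-\Lambda(\nu-v)_+$. Integrating against $\phi_\sigma$ yields
$$
m\ge Y-\Lambda\nu_+-\Lambda. \tag{B3}
$$

*Peirce score.* Warn when $m>s\kappa Q$. By (2), the false alarm rate is at most $p^{\kappa^2+o(1)}$. If $Y>Q$ and $\nu<0$, then (B3) ensures a warning for large $Q$. If $Y>Q$ and $\nu\ge0$, then (B1)–(B3) show that a miss requires $Z\ge\kappa Q-1/(s\sigma)$. The miss rate is therefore also at most $p^{\kappa^2+o(1)}$.

*Brier score.* For $0\le\theta\le1/\Lambda$, put
$$
J(\theta)=\frac{\theta^2}{\sigma^2}+\frac{(1-\theta)^2}{s^2},\qquad
K(\theta)=\frac{(1-\Lambda\theta)^2}{s^2},
$$
$$
\psi(\theta)=2J(\theta)-K(\theta)=\frac{1+\theta\,[\,2(\Lambda-2)+(2/\sigma^2-\Lambda^2)\theta\,]}{s^2}.
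$$
If $\Lambda<2$, the minimizer of $\psi$ is $(2-\Lambda)/(2/\sigma^2-\Lambda^2)\in(0,1/\Lambda)$. If $\Lambda\ge2$, the bracket is nonnegative at both endpoints, so $\theta=0$ is a minimizer. In either case,
$$
\min\psi=1+\beta_\Lambda\le\psi(\sigma^2)=2-K(\sigma^2)<2. \tag{B4}
$$

Take this minimizer $\theta$ and let $B=\{m>(1-\Lambda\theta)Q-2\Lambda\}$. By (2), $\Pr(B)\le p^{K+o(1)}$. By (B3), the event $B\cap\{I=1\}$ contains
$$
\{\theta Q\le\nu\le\theta Q+1,\ W(\nu)>(1-\theta)Q\},
$$
whose probability is $p^{J+o(1)}$. Since (B4) gives $J<1+K$, we have $p\Pr(B)=o(\Pr(B,I=1))$. The forecast $\mathbb E[I\mid\mathbf 1_B]$ is thus nondecreasing in $m$. The calculation in (A1) shows that its BSS is at least $p^{2J-K-1+o(1)}$. This proves (i).

### B2 Zig-zag twins

We use an asymmetric version of the zig-zag process (Bierkens and Roberts, 2017). Let $a=\Lambda-1>0$ and $0<c\le1$. In one *cycle*, $W$ rises from $0$ to $H$ at slope $a$, falls to $-H'$ at slope $-c$, and returns to $0$ at slope $a$. All heights are independent, with
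$$
\Pr(H>w)=\Pr(H'>w)=e^{-w^2/2s^2}.
$$
Let $W$ be the stationary process formed from these cycles.

The expected time per cycle spent in $dw$ is $e^{-w^2/2s^2}dw/a$ while rising and $e^{-w^2/2s^2}dw/c$ while falling. The cycle formula for stationary regenerative processes therefore gives three facts.

- $W(v)\sim\mathcal N(0,s^2)$.
- Given $W(v)$, the path is rising at $v$ with probability $c/(a+c)$.
- Given $W(v)=w>0$ and the direction, the current peak has the law of $H$ conditioned on $H>w$.

Since $T'\in\{1-c,\Lambda\}$, this defines a twin with stretch at most $\Lambda$. Also $|W'|\le\Lambda$, so
$$
|m-W(0)|\le\Lambda. \tag{B5}
$$

### B3 Sharpness below the critical stretch

Take $1<\Lambda<\Lambda_c$ and $c=1$.

*Peirce score.* A warning level $x\le s\kappa Q$ has false alarm rate at least
$$
\Pr(W(0)>s\kappa Q+\Lambda)-p=p^{\kappa^2+o(1)}.
$$
For $x>s\kappa Q$, consider the event that $Q<Y<Q+1$, that $\kappa Q+C\le Z\le\kappa Q+C+1$, and that $W$ is rising at $\nu$. Its probability given $I=1$ is $p^{\kappa^2+o(1)}$. For a large constant $C$ and large $Q$, (B1) and (B2) give, on this event,
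$$
\nu>0,\qquad 0<Y-\Lambda\nu<s\kappa Q-\Lambda .
$$
In particular $W(\nu)>a\nu$, so the path has been rising throughout $[0,\nu]$ and $W(0)=Y-\Lambda\nu$. By (B5), the event is missed. Every level $x$ therefore has $1-\mathrm{PSS}\ge p^{\kappa^2+o(1)}$.

*Brier score.* We first bound $h(w)=\Pr(I=1\mid W(0)=w)$ for $w\le Q$. Let $\tau$ be the first start of a cycle after time $0$.

Given $W(0)$, the expected number of cycles starting in $[0,v]$ is at most $C(1+v)$. A union bound over their peaks gives
$$
\Pr(I=1,\ \nu\ge\tau\mid W(0))\le C\int_0^\infty(1+v)\,e^{-(Q-v)_+^2/2s^2}\phi_\sigma(v)\,dv=p^{1+o(1)}.
$$
Also $\Pr(\nu>Q)\le p$.

It remains to consider $\nu<\tau$ with $\nu\le Q$. The function $T$ is constant while $W$ falls, and $T(v)\le v$ while $W\le0$. An exceedance therefore requires that $w>0$ and that $T$ cross $Q$ during a rise already under way at time $0$. Writing $w=(1-\Lambda\theta)Q$, this requires $\nu>\theta Q$ and a current peak above $(1-\theta)Q$. The conditional probability is at most $e^{-(J(\theta)-K(\theta))Q^2/2}$. Hence, uniformly in $w$,
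$$
h(w)\le p^{1+o(1)}+e^{-(J(\theta)-K(\theta))Q^2/2}\,\mathbf 1\{0<w\le Q\}+\mathbf 1\{w>Q\}. \tag{B6}
$$

Now let $g\ge0$ be nondecreasing. By (B5) and the Cauchy–Schwarz inequality,
$$
\big(\mathbb E[g(m)I]\big)^2\le\Big(\int g(w+\Lambda)h(w)\phi_s(w)\,dw\Big)^2
\le\mathbb E\big[g(W(0)-\Lambda)^2\big]\int\frac{h(w)^2\phi_s(w)^2}{\phi_s(w+2\Lambda)}\,dw .
$$
The expectation on the right is at most $\mathbb E g(m)^2$. In the integral, $\phi_s(w)/\phi_s(w+2\Lambda)=Ce^{2\Lambda w/s^2}$, and $\phi_s(w)=Ce^{-K(\theta)Q^2/2}$ for $0<w\le Q$. By (B6) and (B4), the integral is at most
$$
p^{2+o(1)}+p^{\min\psi+o(1)}+p^{\psi(0)+o(1)}=p^{1+\beta_\Lambda+o(1)}.
$$
Finally,
$$
p(1-p)\,\mathrm{BSS}=2\mathbb E[g(m)I]-\mathbb Eg(m)^2-p^2\le\frac{(\mathbb E[g(m)I])^2}{\mathbb Eg(m)^2}.
$$
This proves (ii).

### B4 Loss of discrimination above the critical stretch

Take $\Lambda>\Lambda_c$, so that $a>s^2/\sigma^2$, and take $c<1$.

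*Size of the misspecification.* The predictive density at $T(v)$ is $\phi_\sigma(v)/T'(v)>0$. Since $\mathbb EW'(v)^2=ac$, (3) and the Cauchy–Schwarz inequality give $s^2-\operatorname{Var}(m)\le\sigma^2ac$. The expected divergence is therefore
$$
-\mathbb E\ln T'(\nu)+\frac{s^2-\operatorname{Var}(m)}{2\sigma^2}\le-\ln(1-c)+\frac{ac}{2}.
$$
Fix $c$ so that this is at most $\varepsilon$.

*Law of $m$ given an exceedance.* Condition on $I=1$. By (B1), $\nu/Q\to\sigma^2$ and $W(\nu)/Q\to s^2$ in probability. The current peak exceeds $W(\nu)$ by $O_P(1)$. The current cycle therefore began at a time
$$
S=\nu-W(\nu)/a+O_P(1)=(2\gamma+o_P(1))\,Q,\qquad 2\gamma=\sigma^2-s^2/a>0 .
$$
The cycles before $S$ are i.i.d. and independent of $(S,\nu,W(\nu))$.

We apply the following standard result backward from $S$. If the cycle length of a regenerative process has a density and a finite mean, then the law of the process after time $t$ converges in total variation to the stationary law as $t\to\infty$ (Thorisson, 2000, Chap. 10). It follows that the conditional and unconditional laws of $(W(v))_{v\le\gamma Q}$ are at total variation distance $o(1)$.

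Under both laws, $\int_{\gamma Q}^\infty|W|\phi_\sigma\to0$ in probability, because $|W(v)|\le|W(\nu)|+\Lambda|v-\nu|$. Hence the law of $m$ given $I=1$ converges weakly to the law of $m$.

*Uniformity in the warning level.* Condition on everything except the peak $H$ of the first cycle starting after time $0$. Changing $H$ translates all later kinks of $W$ by amounts linear in $H$. Convolution with a Gaussian is analytic, so $m$ is a real-analytic function of $H$. This function is not constant: its limit as $H\to\infty$ corresponds to a path rising forever at the maximal slope, and strictly exceeds every value it takes.

Since $H$ has a density, $m$ has no atoms. The weak convergence above is then uniform convergence of distribution functions, and $\mathrm{PSS}^{\rm mean}\to0$. $\blacksquare$

## Appendix C: Proof of Theorem 3

In this appendix we rescale so that $\sigma=1$ and $s=1/\eta$. Then $m=\int W\phi$ and $R^2=\mathbb Em^2/(1+s^2)$.

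### C1 Lower bound

Take $0<b'<b$ such that $d:=\Gamma(b)-b-(b-b')>0$, and let $z$ attain $\Gamma(b)$. Put
$$
E=\{W(z)>b'\},\qquad N=\int(-b-W(v))_+\phi(v)\,dv .
$$
On $E$, monotonicity of $T$ gives $W(z+x)\ge b'-x$ for $x\ge0$. Hence
$$
m+N=\int\max(W,-b)\,\phi\ge d\quad\text{on }E .
$$
By (1), $\Pr(E)=\Phi(-b'/s)$ and $\mathbb EN\le s\,\phi(b/s)$. Suppose that
$$
s\,\phi(b/s)\le\tfrac d2\,\Phi(-b'/s). \tag{C1}
$$
Then $\mathbb E[m\mathbf 1_E]\ge\frac d2\Pr(E)$, and so $\mathbb Em^2\ge\frac{d^2}{4}\Phi(-b'/s)$.

For fixed $s$, (C1) holds with $b'=b-1$ and $b$ large. This proves positivity. For any fixed $b>b_*$ and $b'$ close enough to $b$, (C1) holds for all small $s$. Letting $b\downarrow b_*$ gives the asymptotic lower bound.

### C2 Balanced profiles

For the upper bound we decompose the Gaussian law into uniform layers. We then remove the layers from the outside inward, using only quantile functions of mean zero.

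A *path* is a bounded function $W$ such that $v+W(v)$ is nondecreasing. Its *area* is $\int W\phi$. The *profile* of a finite measure $P$ on paths is
$$
H(v,w)=P\{W(v)>w\}.
$$
A function is *balanced* if it is the profile of a measure carried by paths of zero area with $|W|\le b_*$. Balanced functions form a convex cone. Put
$$
U_b(w)=\min\{(b-w)_+,\,2b\},
$$
the profile corresponding to Lebesgue measure on $[-b,b]$ at every $v$.

Given $L>0$, let $\mathcal D_b$ be the vector space of Lipschitz functions $D(v,w)$ such that:

- $D=0$ for $w\ge b$, and $D$ equals a single constant for $w\le-b$;
- $D$ does not depend on $v$ in either of the regions $v\ge L$ and $v\le-L$;
- its area $-\iint w\,\partial_wD(v,w)\,\phi(v)\,dw\,dv$ is zero.

Let $\|D\|$ be the larger of its Lipschitz constants in the two variables. Note that $U_b\in\mathcal D_b$.

Suppose $H=U_b+D$ with $D\in\mathcal D_b$ and $\|D\|\le\epsilon\le1/20$. Its total mass $n=H(v,-b)$ lies in $[2b(1-\epsilon),2b(1+\epsilon)]$. The function $H(v,\cdot)$ on $[-b,b]$ has a decreasing inverse $G(v,\cdot):[0,n]\to[-b,b]$, with
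$$
\frac1{1+\epsilon}\le-\partial_uG\le\frac1{1-\epsilon},\qquad|\partial_vG|\le\frac{\epsilon}{1-\epsilon}. \tag{C2}
$$

**Lemma C1.** *If $0<b\le1$, $D\in\mathcal D_b$ and $\|D\|\le1/20$, then $U_b+D$ is balanced.*

*Proof.* Take $\epsilon=1/20$. Let $\mathcal K$ be the set of increasing bijections $F:[0,n]\to[0,1]$ whose difference quotients lie between $1/(2b(1+\epsilon))$ and $1/(2b(1-\epsilon))$. It is a nonempty compact convex subset of $C[0,n]$. For $F\in\mathcal K$ and $\theta\in[0,n]$, define
$$
W_\theta(v)=G\big(v,\,[F^{-1}(\Phi(v))-\theta]\big),
$$
where $[\cdot]$ denotes the residue modulo $n$.

Each $W_\theta$ has at most one jump, which is upward. Elsewhere, by (C2), its slope is at least
$$
-\frac{\epsilon+2b(1+\epsilon)\phi(0)}{1-\epsilon}>-1 .
$$
Thus $W_\theta$ is a path. Under Lebesgue measure in $\theta$, these paths have profile $U_b+D$.

With $v_t=\Phi^{-1}(F(t))$, the area of $W_\theta$ is
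$$
\alpha_F(\theta)=\int_0^nG(v_t,[t-\theta])\,dF(t).
$$
For fixed $t$, the integrand increases in $\theta$ except for a jump of $-2b$ at $\theta=t$. Therefore
$$
\Psi F:=F+\frac{\alpha_F-\alpha_F(0)}{2b}
\quad\text{has derivative}\quad
\frac1{2b}\int_0^n|\partial_uG|(v_t,[t-\theta])\,dF(t).
$$
By (C2) and $\alpha_F(n)=\alpha_F(0)$, the map $\Psi$ sends $\mathcal K$ to itself. Dominated convergence in $\int W_\theta\phi$ shows that $\alpha_F(\theta)$ is continuous in $F$ for each $\theta$. Since $\mathcal K$ is equicontinuous, $\Psi$ is continuous.

Schauder's theorem gives a fixed point $F$, for which $\alpha_F$ is constant. Its integral over $\theta$ is the area of $U_b+D$, which is zero. Hence $\alpha_F\equiv0$. $\square$

### C3 Removing an outer layer

**Lemma C2.** *Fix $\bar b\in(1,b_*)$. There are $L$, $C$, $\delta\in(0,1/2)$ and $\epsilon\in(0,1/20]$ with the following property. If $1\le b\le\bar b$, $D\in\mathcal D_b$ and $\|D\|\le\epsilon$, then*
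$$
U_b+D=B+D',
$$
*where $B$ is balanced, $D'\in\mathcal D_{b-\delta}$ and $\|D'\|\le C$.*

*Proof.* Put $\ell=3b_*$. Choose $L\ge\ell+2$ and $\epsilon,\delta$ in the stated ranges so that
$$
5\epsilon\ell+4b_*\Phi(-L)+2\delta<1-\Gamma(\bar b)/\bar b. \tag{C3}
$$
The right side is at most $b-\Gamma(b)$ for $1\le b\le\bar b$. All paths in this proof are defined on $[-L,L]$ and extended by constants outside it. Write $H=U_b+D$.

*Spikes.* Let $\rho=1-2\epsilon$. For $z\in[-L-\ell,L]$, put
$$
S_z(v)=G(v,\rho(v-z))\quad\text{if }z\le v\le z+n/\rho,\qquad S_z(v)=-b\quad\text{otherwise}.
$$
The spike jumps to $b$ at $z$ and returns to $-b$ over a length $n/\rho\le\ell$. By (C2), its slope during the descent lies in $[-1,-1+5\epsilon]$. So $S_z$ is a path, and its area is at most
$$
-b+\Gamma(b)+5\epsilon\ell+4b\,\Phi(-L). \tag{C4}
$$
The last term accounts for the constant extensions. The substitution $u=\rho(v-z)$ also gives
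$$
\rho\,\mathrm{Leb}\{z:S_z(v)>w\}=H(v,w)\qquad(w\ge-b). \tag{C5}
$$

*Completion to zero area.* Give $z$ the measure $\rho\,dz$. Independently, draw $z'$ uniformly from $[0,1]$ and $t$ uniformly from $[0,\delta]$. Consider the path
$$
W(v)=\max\{S_z(v),\ h+t\,\mathbf 1\{v\ge z'\}\}.
$$
Its area is nonnegative at $h=0$. At $h=-b+\delta$ we have $W\le S_z+2\delta$, so the area is negative by (C3) and (C4). Choose the unique $h\in(-b+\delta,0]$ giving zero area, and let $B^+$ be the resulting balanced profile.

Both floor levels, $h$ and $h+t$, lie in $(-b+\delta,\,b-\delta]$. By (C5),
$$
B^+=H\ \text{ for }w\ge b-\delta,\qquad B^+\text{ is constant for }w\le-b+\delta .
$$

*Lipschitz bound.* For fixed $(z,z')$, the area has the form $f_1(h)+f_2(h+t)$, where $f_1$ and $f_2$ are the contributions from the left and right of $z'$. On each side, a subset of $[-L,L]$ of length at least $1$ lies outside the spike. Thus $f_1$ and $f_2$ have slopes in $[\phi(L),1]$.

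Along the solution of $f_1(h)+f_2(h+t)=0$, it follows that $h$ decreases and $h+t$ increases with $t$, each at a rate of at least $\phi(L)/2$. Given $(z,z')$, each floor level therefore has density at most $2/(\delta\phi(L))$. Together with (C5), this bounds the Lipschitz constant of $B^+$ in $w$.

Between $v$ and $v+x$, a path changes by at most $x$, unless $z$ or $z'$ lies in that interval. This exceptional set has measure $O(x)$. Hence $B^+$ is Lipschitz in $v$ as well. Both constants depend only on $L$ and $\delta$.

*The lower edge.* The reflection $W(v)\mapsto-W(-v)$ maps paths to paths and changes the sign of the area. On continuous profiles of mass $n$ it acts by $H(v,w)\mapsto n-H(-v,-w)$, and it preserves the hypotheses of the lemma. Apply the construction to the reflected profile and reflect back. This gives a balanced $B^-$ with the same Lipschitz bound, such that
$$
B^-=0\ \text{ for }w\ge b-\delta,\qquad B^--H\text{ is constant for }w\le-b+\delta .
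$$
Take $B=B^++B^-$ and $D'=H-B$. Both $H$ and $B$ have zero area and do not vary with $v$ outside $[-L,L]$. Hence $D'\in\mathcal D_{b-\delta}$, with a uniform bound on its norm. $\square$

### C4 Upper bound

Fix $\bar b\in(1,b_*)$ and the constants of Lemma C2. The profile required by (1) is
$$
\Phi(-w/s)=\int_0^\infty\lambda(b)\,U_b(w)\,db,\qquad\lambda(b)=-\phi_s'(b)=b\,\phi_s(b)/s^2. \tag{C6}
$$
For all sufficiently small $s$,
$$
\lambda(b-\delta)\ge(C/\epsilon)\,\lambda(b)\qquad(1\le b\le\bar b). \tag{C7}
$$

For $b\in(\bar b-\delta,\bar b]$, let $b_j=b-j\delta$, and let $k$ be the first index with $b_k\le1$. We claim that
$$
\sum_{j=0}^k\lambda(b_j)U_{b_j}\quad\text{is balanced}. \tag{C8}
$$
Start from $D_0=0$. For $j<k$, Lemma C2 gives $U_{b_j}+D_j=B_j+D_j'$. Set
$$
D_{j+1}=\frac{\lambda(b_j)}{\lambda(b_{j+1})}\,D_j'\in\mathcal D_{b_{j+1}},
$$
whose norm is at most $\epsilon$ by (C7). The sum in (C8) then equals
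$$
\sum_{j<k}\lambda(b_j)B_j+\lambda(b_k)(U_{b_k}+D_k),
$$
and the last term is balanced by Lemma C1. This proves the claim.

As $b$ varies, the levels $b_j$ cover $(1-\delta,\bar b]$ exactly once. Each $U_b$ with $b\le1-\delta$ is balanced by Lemma C1. Thus $\int_0^{\bar b}\lambda(b)U_b\,db$ is a limit of balanced Riemann sums.

This limit is itself balanced. By Helly's theorem, the zero-area paths bounded by $b_*$ form a compact subset of $L^1(\phi)$, so a subsequence of the representing measures converges weakly. For bounded continuous $f$, the map $W\mapsto\int f(v,W(v))\phi(v)\,dv$ is continuous. The limit measure therefore has the required marginal for almost every $v$. Taking right-continuous paths extends this to every $v$.

Represent the remaining part of (C6), where $b>\bar b$, by constant paths. The sum of the two measures is a probability measure satisfying (1). The corresponding twin has
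$$
\mathbb Em^2\le\int_{\bar b}^\infty2b^3\lambda(b)\,db=\exp\{-(\bar b^2/2+o(1))\,\eta^2\}.
$$
Letting $\bar b\uparrow b_*$ completes the proof. $\blacksquare$

### C5 Derivation of Eq. (6)

In Wilson's coupler, $b=s\chi$, where $\chi$ has the chi distribution with three degrees of freedom. Given $b$, the path is the sawtooth
$$
W(v)=b-2b\,\mathrm{frac}\big(\zeta+v/2b\big),
$$
with $\zeta$ uniform on $[0,1]$. By (C6), it satisfies (1). Its Fourier series gives
$$
m=\frac{2b}{\pi}\sum_{k\ge1}\frac{e^{-\pi^2k^2/2b^2}}{k}\sin(2\pi k\zeta),\qquad
\mathbb E[m^2\mid b]=\frac{2b^2}{\pi^2}\sum_{k\ge1}\frac{e^{-\pi^2k^2/b^2}}{k^2}.
$$
Equation (6) follows from the Bessel integral
$$
\sqrt{2/\pi}\int_0^\infty x^4e^{-x^2/2-a^2/2x^2}\,dx=(a^2+3a+3)\,e^{-a}.
$$
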